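\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}

\title{A rank condition for assigning in-domain couplings of hyperbolic systems by static or finite-dimensional feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing backstepping designs prescribe the in-domain couplings of a multi-input heterodirectional hyperbolic system by adding transport equations to the controller. This paper determines when these equations can be dispensed with. The velocities are assumed to be pairwise identical or nowhere equal. The target system shares with the plant its velocities and the reflection matrix $Q_0\in\R^{n_+\times n_-}$ at the unactuated boundary. It is shown that an ODE controller can assign every target to every plant, up to finitely many decoupled and arbitrarily fast modes, if and only if $Q_0$ has $\min(n_-,n_+)$ independent rows that belong to slowest reflected components. This holds for generic $Q_0$. A static feedback then suffices for every in-domain coupling, provided that the distributed gain in the boundary condition of the target lies in an open and dense set. If the condition fails, the least number of delay lines that restores it is determined. It is at most $n_-$, and no input has to be delayed. An example shows that the ODE cannot always be omitted.
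\end{abstract}

\section{Introduction}

For finite-dimensional systems with several inputs, static state feedback cannot produce every closed-loop dynamics. A standard remedy is to add integrators to the controller, and one then asks how many are needed. The same question arises for hyperbolic PDEs with $n_-$ actuated and $n_+$ unactuated components. Here, Volterra backstepping \cite{HDVK,HVDK} leaves couplings in the target system that the designer cannot choose. Redaud, Auriol and Le Gorrec \cite{RAL} obtained freely chosen in-domain couplings by means of a time-affine transformation. Gehring, Deutscher and Irscheid \cite{GDI} interpreted this as a dynamic extension and treated spatially varying velocities. Their controller contains $n_-+n_+-2$ transport equations, which equalize the velocities in each direction. If the reflection matrix $Q_0$ at the unactuated boundary has rank $n_-$, any target can then be assigned to the extended system, and the closed loop inherits its stability. Otherwise, $n_--\rank Q_0$ further transport equations are added. It is concluded in \cite{GDI} that static feedback cannot achieve arbitrary in-domain couplings.

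Other work avoids extensions but aims at special targets. Canonical forms and spectral assignment for a single input go back to Russell \cite{Russell}. Coron, Hu and Olive \cite{CHO} remove cascade terms by a Fredholm transformation in order to shorten the settling time, and Gehring \cite{Gehring} derives a strict-feedback form if $\rank Q_0=n_+$. The multi-input controller forms in \cite{EW,SGI} involve predictions of the input. Equivalence transformations are also used for rapid stabilization \cite{HL} and to compute minimal control times \cite{HO,survey}. To my knowledge, it has remained open when prescribed couplings can be assigned in the multi-input case without transport equations in the controller.

This paper answers the question for velocities that are pairwise identical or nowhere equal, and for targets with the same velocities and the same $Q_0$ as the plant. Let $\rho$ be the largest number of independent rows of $Q_0$ that belong to slowest unactuated components.
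\begin{itemize}
\item If $\rho=\min(n_-,n_+)$, an ODE controller assigns any target, up to finitely many decoupled modes with arbitrarily fast decay (Theorem~\ref{thm:ode}). The stability result of \cite{GDI} carries over (Corollary~\ref{cor:stab}).
\item Under the same condition, a static feedback assigns any in-domain coupling, for an open and dense set of distributed boundary gains of the target (Theorem~\ref{thm:static}).
\item If $\rho<\min(n_-,n_+)$, both statements fail (Theorem~\ref{thm:nec}). Then $n_--\rho$ delay lines restore the condition, and fewer do not (Theorem~\ref{thm:ext}).
\end{itemize}
The condition holds for generic $Q_0$ and for every $Q_0$ of full row rank. In these cases, the number of transport equations in the controller drops to zero.

The design combines the flatness-based parametrization by boundary values \cite{WR} with predictions of the autonomous target. Independence of the slowest rows of $Q_0$, and the use of such rows to eliminate couplings, appear in the study of control times by Hu and Olive \cite{HO}. The example follows Coron and Nguyen \cite{CN}, who found that null controllability at the critical time can fail for exceptional couplings.

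Section~\ref{sec:problem} states the problem. Section~\ref{sec:trafo} constructs the transformation, and Section~\ref{sec:ctrl} derives the controllers and their limits. Section~\ref{sec:ex} treats an example in closed form.

\textit{Notation:} Write $m=n_-\ge1$, $p=n_+\ge1$, $n=m+p$ and $X=L^2(0,1)^n$. Unit vectors are $e_i$, the rows of $Q_0$ are $q_k$, and $\delta$ is the Dirac measure. An index set as a subscript stacks the corresponding rows. The space of bounded operators from $L^1(0,1)^n$ to $C([0,1])^n$ is denoted by $\cK$. By the Dunford--Pettis theorem, each $K\in\cK$ has a bounded kernel, so it is a Hilbert--Schmidt operator on $X$. The set $I+\cK$ is closed under products. If $I+K$ is invertible on $X$, then
\begin{equation}\label{eq:inv}
(I+K)^{-1}=I-K+K(I+K)^{-1}K\in I+\cK .
\end{equation}

\section{Problem statement}\label{sec:problem}

Consider the plant
\begin{subequations}\label{eq:plant}
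\begin{align}
\partial_t x(z,t)&=\Lambda(z)\partial_z x(z,t)+A(z)x(z,t)+A_0(z)x_-(0,t),\\
x_+(0,t)&=Q_0x_-(0,t),\\
x_-(1,t)&=Q_1x_+(1,t)+u(t)
\end{align}
\end{subequations}
on $[0,1]\times[0,\infty)$, with $x=\col(x_-,x_+)\in\R^{m+p}$ and $A,A_0\in L^\infty$. The local term is included so that the extended systems of \cite{GDI} are covered as well. The velocities in $\Lambda=\diag(\lambda_1^-,\dots,\lambda_m^-,-\lambda_1^+,\dots,-\lambda_p^+)$ are positive $C^1$ functions. Any two of the same direction are identical or nowhere equal, and they are numbered from fastest to slowest. The transport times are
\[
\phi_i^\pm(z)=\int_0^z\frac{\mathrm d\zeta}{\lambda_i^\pm(\zeta)},\qquad
\tau_i=\phi_i^-(1),\qquad \theta_k=\phi_k^+(1),\qquad \tau=\max_i\tau_i,\qquad\theta=\max_k\theta_k .
\]
The target has the form used in \cite{GDI}, but with the velocities of the plant:
\begin{subequations}\label{eq:target}
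\begin{align}
\partial_t\chi(z,t)&=\Lambda(z)\partial_z\chi(z,t)+\bar A(z)\chi(z,t),\\
\chi_+(0,t)&=Q_0\chi_-(0,t),\\
\chi_-(1,t)&=B_0\chi_-(0,t)+B_1\chi_+(1,t)+\int_0^1B(\zeta)\chi(\zeta,t)\dd\zeta.\label{eq:targetbc}
\end{align}
\end{subequations}
The matrices $B_0,B_1$ and the functions $\bar A,B\in L^\infty$ are design parameters. Solutions are understood along the characteristics. They are continuous in $t$ with values in $X$, and continuous in $z$ with values in $L^2_{\rm loc}$ (see \cite{survey}). A \emph{trajectory} of the plant or of the target is a solution of the PDE and of the boundary condition at $z=0$, with no condition imposed at $z=1$.

A \emph{controller of order} $d\ge0$ is a state feedback
\begin{subequations}\label{eq:ctrl}
\begin{align}
\dot\eta(t)&=A_c\eta(t)+\int_0^1B_c(\zeta)x(\zeta,t)\dd\zeta,\label{eq:ctrla}\\
u(t)&=F_0x_-(0,t)+F_1x_+(1,t)+\int_0^1F(\zeta)x(\zeta,t)\dd\zeta+C_c\eta(t)\label{eq:ctrlb}
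\end{align}
\end{subequations}
with $\eta(t)\in\R^d$ and $B_c,F\in L^\infty$. It is static if $d=0$. It \emph{assigns} the target if the closed-loop semigroup on $X\times\R^d$ is similar to the semigroup of \eqref{eq:target} together with a decoupled linear ODE in $\R^d$.

Call $J\subset\{1,\dots,p\}$ \emph{slow} if $\theta_k\ge\theta_l$ for all $k\in J$ and $l\notin J$. Let $\rho\ge0$ be the largest size of a slow set whose rows $q_k$ are linearly independent. The decisive condition is
\begin{equation}\label{eq:R}
\rho=\min(m,p).\tag{R}
\end{equation}
For distinct velocities, it says that the last $\min(m,p)$ rows of $Q_0$ are independent. For the equalized velocities of \cite{GDI}, it says that $Q_0$ has full rank.

Under \eqref{eq:R}, the design has three steps.
\begin{enumerate}
\item Target trajectories are mapped to plant trajectories, using future values of $\chi_-(0,t)$.
\item By \eqref{eq:targetbc}, these values depend only on the current target state. This gives a Fredholm transformation.
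\item The finite-dimensional kernel of this transformation, if any, is compensated by an ODE or removed by an arbitrarily small change of $B$.
\end{enumerate}

\section{Fredholm transformation by prediction of the target}\label{sec:trafo}

\subsection{Preliminary backstepping transformation}\label{sec:prelim}

The following reduction is standard \cite{HDVK,HVDK,HO}. A proof is included to cover repeated velocities with arbitrary $Q_0$. Its weighted-norm argument is of the type used in \cite{CHOS}.

\begin{lem}[Removal of in-domain couplings]\label{lem:V}
There are a Volterra operator $K\in\cK$ and an invertible Lipschitz matrix $M=\diag(M^-,M^+)$ with $M(0)=I$ such that $V=(I-K)M^{-1}$ maps the trajectories of \eqref{eq:plant} bijectively onto those of a system with the same $\Lambda$ and $Q_0$, with $A=0$ and with a new $A_0\in L^\infty$.
\end{lem}

\begin{proof}
Let $\Lambda_i$ be the diagonal entries of $\Lambda$, and write $i\sim j$ if $\Lambda_i\equiv\Lambda_j$. Let $A_{\rm d}$ consist of the entries of $A$ with $i\sim j$. The solution of $\Lambda M'=-A_{\rm d}M$, $M(0)=I$, commutes with $\Lambda$. After replacing $x$ by $M^{-1}x$, one may therefore assume $a_{ij}=0$ for $i\sim j$. On $0\le\zeta\le z\le1$, consider
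\begin{equation}\label{eq:kernel}
\Lambda(z)\partial_zK+\partial_\zeta(K\Lambda(\zeta))=KA(\zeta),\qquad K(z,z)\Lambda(z)-\Lambda(z)K(z,z)=A(z).
\end{equation}
This is an ODE for $K_{ij}\Lambda_j(\zeta)$ along the curves $(\dot z,\dot\zeta)=(\Lambda_i(z),\Lambda_j(\zeta))$. Put $d_i(z,\zeta)=\int_\zeta^z|\Lambda_i|^{-1}$. Along these curves, $\dot d_i=(\Lambda_i(\zeta)-\Lambda_j(\zeta))/|\Lambda_i(\zeta)|$. This vanishes if $i\sim j$ and is bounded away from zero otherwise.

For $i\not\sim j$, integrate from the end of the curve where $d_i$ is smallest. Use the value prescribed by \eqref{eq:kernel} if this end lies on the diagonal, and zero otherwise. For $i\sim j$, integrate from $\zeta=0$ with the value zero. This gives an equation $K=K^0+\mathcal LK$ with bounded $K^0$. In the norms $\|K_{ij}\|=\operatorname{ess\,sup}e^{-\gamma d_i}|K_{ij}|$,
\[
\|(\mathcal LK)_{ij}\|\le\frac C\gamma\max_l\|K_{il}\|\quad(j\not\sim i),\qquad
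\|(\mathcal LK)_{ij}\|\le C\max_{l\not\sim i}\|K_{il}\|\quad(j\sim i),
\]
with $C$ independent of $\gamma$. Thus $\mathcal L^2$ is a contraction for large $\gamma$, and a bounded solution exists.

Let $(Kx)(z)=\int_0^zK(z,\zeta)x(\zeta)\dd\zeta$. For $x\in H^1$, integration by parts along the curves gives, in the sense of distributions,
\[
\Lambda(Kx)'=K(\Lambda x'+Ax)-Ax+K(\cdot,0)\Lambda(0)x(0).
\]
Hence $Kx\in H^1$, and $K\in\cK$ follows by density. The same identity shows that $x-Kx$ satisfies the PDE with $A=0$ and a new local term. This holds first for $H^1$ solutions and then, by density, for all trajectories. The map is bijective because $I-K$ is invertible and changes the input only by a bounded state feedback.
\end{proof}

Next, use the transport time $r=\phi_i^\pm(z)$ as the spatial variable of each component. This rescaling preserves $L^q$ and $C$. It is included in $V$, and the symbols $X$ and $\cK$ are kept. The plant state $\psi=(w,v)=Vx$ then satisfies
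\begin{subequations}\label{eq:nf}
\begin{align}
\partial_tw_i&=\partial_rw_i+g_i^-(r)y(t),&&0<r<\tau_i,& y(t)&=w(0,t),\\
\partial_tv_k&=-\partial_rv_k+g_k^+(r)y(t),&&0<r<\theta_k,& v_k(0,t)&=q_ky(t).\label{eq:nfb}
\end{align}
\end{subequations}
The bounded rows $g_i^-$ and $g_k^+$ are extended by zero. The target is treated in the same way, and all its quantities carry a bar. For $\bar\psi=\bar V\chi$, condition \eqref{eq:targetbc} becomes
\begin{equation}\label{eq:Gamma}
\Gamma_b\bar\psi:=\col(\bar w_i(\tau_i))-B_0'\bar w(0)-B_1'\col(\bar v_k(\theta_k))-b\bar\psi=0 .
\end{equation}
The matrices $B_0',B_1'$ do not depend on $B$, and $b:X\to\R^m$ is an integral with a bounded kernel. The map $B\mapsto b$ is an affine homeomorphism of $L^\infty$, since $\bar V$ is boundedly invertible on $L^1$.

To solve the target on $[0,t_1]$, integrate along the characteristics with $U=\col(\bar w_i(\tau_i,\cdot))$ as the input. Then \eqref{eq:Gamma} reads $U=f_b+\nu_b*U$. Here, $f_b\in L^q$ depends boundedly on the initial state in $L^q$, $q=1,2$, and $\nu_b$ is a matrix of finite measures without an atom at $0$. Both are continuous and affine in $b$. The norm of $\nu_b$ with the weight $e^{-\gamma t}$ tends to zero as $\gamma\to\infty$, so a Neumann series solves the equation. Hence the target generates a $C_0$-semigroup $S_b$ on $X$, and
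\begin{equation}\label{eq:obs}
\bar\psi(0)\mapsto\bar y|_{(0,t_1)}\quad\text{is bounded from $L^1$ to $L^1$ and is an entire function of $b$.}
\end{equation}
The same argument shows that the plant is well posed with any controller \eqref{eq:ctrl}.

Finally, for $y\in L^2_{\rm loc}(\R)^m$, define the state $\Phi y=(w,v)$ by
\begin{equation}\label{eq:Phi}
w_i(r)=y_i(r)-\int_0^rg_i^-(r-\sigma)y(\sigma)\dd\sigma,\qquad
v_k(r)=q_ky(-r)+\int_0^rg_k^+(r-\sigma)y(-\sigma)\dd\sigma .
\end{equation}
Then $t\mapsto\Phi y(t+\cdot)$ solves \eqref{eq:nf} for all $t\in\R$. Conversely, the part $w(\cdot,t)$ of any trajectory is given by the first formula, applied to $y(t+\cdot)$. For $s\in\mathbb C$, write $\Phi(s)c=\Phi(e^{s\,\cdot}c)$. By uniqueness for ODEs in $r$, the function $e^{st}\Phi(s)c$ is the only trajectory of the form $e^{st}\psi_0$ with $y(t)=e^{st}c$.

\subsection{Idea of the prediction}

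Let $m=2$, $p=1$, $Q_0=[1,\,0]$ and $g_1^+=[0,\,g]$, and let the target be uncoupled. By \eqref{eq:Phi},
\[
v(r,t)=y_1(t-r)+\int_0^rg(\sigma)y_2(t-r+\sigma)\dd\sigma,\qquad \bar v(r,t)=\bar y_1(t-r).
\]
If one insists on $y=\bar y$, the difference $v-\bar v$ depends on the past of $\bar y_2$. The target does not store this past, so the controller has to store it. Choose instead $y_2=\bar y_2$ and $y_1(t)=\bar y_1(t)-\int_0^\theta g(\sigma)\bar y_2(t+\sigma)\dd\sigma$. Then
\[
v(r,t)=\bar v(r,t)-\int_r^\theta g(\sigma)\bar y_2(t-r+\sigma)\dd\sigma .
\]
Only future values of $\bar y_2$ remain. They need no storage, because the current state of the autonomous target determines them.

\subsection{Derivation of the transformation}\label{sec:deriv}

Assume \eqref{eq:R}, and fix a slow set $J$ of $\min(m,p)$ independent rows. Convolutions are taken in $r\in[0,\theta]$. Let $G=G^0\delta+g$ with a constant matrix $G^0$ and a bounded function $g$. Then
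\begin{equation}\label{eq:rule}
(\partial_t+\partial_r)(G*f)=G*(\partial_t+\partial_r)f+g(r)f(0,t),\qquad (G*f)(0,t)=G^0f(0,t).
\end{equation}
Put $G_k=q_k\delta+g_k^+$. If $R$ is a right inverse of $q_J$, then $G_J^{\rm R}=R(I\delta+g_J^+R)^{-1}$ is a right inverse of $G_J$ under convolution. By the Volterra series, it equals $R\delta$ plus a bounded function.

Indices $k\notin J$ occur only if $p>m$, in which case $G_J$ is square and invertible. For them, set
\[
H_k=G_k*G_J^{-1},\qquad (\Pi\psi)_k=v_k-H_k*v_J\quad\text{on }(0,\theta_k).
\]
This is well defined because $J$ is slow. The map $\Pi$ is onto $\prod_{k\notin J}L^2(0,\theta_k)$. Let $X_c=\ker\Pi$, with $\Pi=0$ and $X_c=X$ if $p\le m$. By \eqref{eq:rule} and $H_k*G_J=G_k$, the function $H_k*v_J$ solves \eqref{eq:nfb} for the index $k$ whenever $v_J$ solves it for the indices in $J$. Along a trajectory, $\Pi\psi$ is therefore a pure transport with zero inflow, and
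\begin{equation}\label{eq:Pi}
\Pi\psi(t)=0\qquad\text{for }t\ge\theta .
\end{equation}

Let $a=G_J^{\rm R}*(\bar g_J^+-g_J^+)$ on $(0,\theta)$, extended by zero. This is a bounded $m\times m$ matrix function. For a target trajectory $\bar\psi$, define
\[
\beta(r,t)=\int_0^\theta a(r+\sigma)\bar y(t+\sigma)\dd\sigma,\qquad y(t)=\bar y(t)+\beta(0,t),
\]
and define $\psi=\Theta\bar\psi$ by
\begin{subequations}\label{eq:Theta}
\begin{align}
w_i(r,t)&=y_i(t+r)-\int_0^rg_i^-(r-\sigma)y(t+\sigma)\dd\sigma,\\
v_k&=\bar v_k+G_k*\beta\qquad(k\in J),\\
v_k&=(\bar\Pi\bar\psi)_k+H_k*v_J\qquad(k\notin J).\label{eq:Thetac}
\end{align}
\end{subequations}
This is a plant trajectory. For $w$, that follows from \eqref{eq:Phi}. For $k\in J$, use $(\partial_t+\partial_r)\beta=-a(r)\bar y(t)$, the identity $G_k*a=\bar g_k^+-g_k^+$ and \eqref{eq:rule} to obtain
\[
(\partial_t+\partial_r)v_k=\bar g_k^+\bar y-(G_k*a)\bar y+g_k^+(y-\bar y)=g_k^+y,\qquad v_k(0,t)=q_ky(t).
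\]
For $k\notin J$, the first term in \eqref{eq:Thetac} is a pure transport with zero inflow, and the second one solves \eqref{eq:nfb}.

The map $\Theta$ is linear, does not depend on $b$, and commutes with forward time shifts. In particular,
\begin{equation}\label{eq:exp}
\Theta\big(e^{\mu t}\bar\Phi(\mu)c\big)=e^{\mu t}\Phi(\mu)(I+\hat a(\mu))c,\qquad \hat a(\mu)=\int_0^\theta e^{\mu\sigma}a(\sigma)\dd\sigma .
\end{equation}

\subsection{Resulting transformation}

Define $T_b\bar\psi_0=(\Theta S_b(\cdot)\bar\psi_0)(0)$.

\begin{lem}[Fredholm transformation]\label{lem:T}
Assume \eqref{eq:R}.
\begin{enumerate}
\item[(i)] If $\bar\psi$ solves the target, then $T_b\bar\psi(t)$ is a plant trajectory. Moreover, $\Pi T_b=\bar\Pi$.
\item[(ii)] $T_b-I$ belongs to $\cK$ and is an entire function of $b$.
\item[(iii)] For every $\alpha>0$, the states $\Phi(\mu)c$ with $\mu<-\alpha$ and $c\in\R^m$ span a dense subspace of $X_c$. Every element of $X_c$ equals $\Phi y$ for some compactly supported $y\in L^2$. The same holds for $\bar\Phi$ and $\bar X_c=\ker\bar\Pi$.
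\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from the shift invariance of $\Theta$ and from \eqref{eq:Thetac}. For (ii), evaluate \eqref{eq:Theta} at $t=0$:
\begin{align*}
w_i(r)-\bar w_i(r)&=\beta_i(0,r)-\int_0^r\big[g_i^-(r-\sigma)y(\sigma)-\bar g_i^-(r-\sigma)\bar y(\sigma)\big]\dd\sigma,\\
v_k-\bar v_k&=G_k*\beta(\cdot,0)\qquad(k\in J),\\
v_k-\bar v_k&=H_k*(v_J-\bar v_J)+(H_k-\bar H_k)*\bar v_J\qquad(k\notin J).
\end{align*}
The Dirac parts of $H_k$ and $\bar H_k$ both equal $q_kq_J^{-1}\delta$, so they cancel. The convolution of a bounded and an integrable function is continuous. Hence all three differences are continuous, and they are bounded by a constant times $\|\bar y\|_{L^1(0,\tau+\theta)}+\|\bar v\|_{L^1}$. Now apply \eqref{eq:obs}.

For (iii), $G_k=H_k*G_J$ gives $\Pi\Phi=0$. Given $(w,v)\in X_c$, extend its components by zero. Solve the first equation in \eqref{eq:Phi}, which is a Volterra system, for $y$ on $(0,\tau)$. Put $y(-\cdot)=G_J^{\rm R}*v_J$ on $(0,\theta)$, and $y=0$ elsewhere. Then $\Phi y$ has the components $w$ and $v_J$ and lies in $\ker\Pi$, so it equals $(w,v)$. Thus $\Phi$ maps $L^2(-\theta,\tau)^m$ boundedly onto $X_c$. The functions $e^{\mu t}c$ with $\mu<-\alpha$ are total in that space, by the identity theorem for finite Laplace transforms.
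\end{proof}

\section{State feedback controllers}\label{sec:ctrl}

\subsection{Finite-dimensional dynamic feedback}

By Lemma~\ref{lem:T}, $T_b$ is a Fredholm operator of index zero. The controller only has to make up for its kernel and cokernel.

\begin{thm}[Assignment by an ODE controller]\label{thm:ode}
Assume \eqref{eq:R}. For every plant \eqref{eq:plant} and every target \eqref{eq:target}, the number $d=\dim\ker T_b$ is finite. For every $\alpha>0$, there are a controller \eqref{eq:ctrl} of order $d$, numbers $\mu_1,\dots,\mu_d<-\alpha$ and a transformation
\begin{equation}\label{eq:full}
x(z)=M_1(z)\chi(z)+\int_0^1L(z,\zeta)\chi(\zeta)\dd\zeta+E(z)\xi,\qquad \eta=\int_0^1W(\zeta)\chi(\zeta)\dd\zeta
\end{equation}
that maps the solutions of \eqref{eq:target} and $\dot\xi=\diag(\mu_1,\dots,\mu_d)\xi$ bijectively onto those of the closed loop. All coefficients in \eqref{eq:full} are bounded. The transformation and its inverse are bounded on $L^q(0,1)^n\times\R^d$ for $1\le q\le\infty$, and they preserve piecewise continuity.
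\end{thm}

\begin{proof}
The range of $T_b$ is closed and has codimension $d$. Since $\Pi T_b=\bar\Pi$ is onto, $\ran T_b+X_c=X$. By Lemma~\ref{lem:T}(iii), there are thus $d$ states $\Phi(\mu_j)c_j$ with $\mu_j<-\alpha$ that span a complement of $\ran T_b$. Let $E$ have the continuous columns $V^{-1}\Phi(\mu_j)c_j$.

In the original coordinates, $T=V^{-1}T_b\bar V$ belongs to $M_1(I+\cK)$, where $M_1=M\bar M^{-1}$. Choose $W\in C_c^\infty(0,1)^{d\times n}$ such that $\chi\mapsto\int_0^1W\chi$ maps $\ker T$ bijectively onto $\R^d$. Define \eqref{eq:full} by $x=T\chi+E\xi$. This map is bijective: $x$ determines $\xi$, and it determines $\chi$ up to an element of $\ker T$, which is then fixed by $\eta$.

Identity \eqref{eq:inv} also holds on $X\times\R^d$. It shows that
\begin{equation}\label{eq:diff}
(x,\eta)\mapsto(\chi-M_1^{-1}x,\ \xi)\quad\text{is bounded from }L^1\times\R^d\text{ to }C\times\R^d .
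\end{equation}
Together with $T-M_1\in\cK$, this gives the claims on $L^q$ and on piecewise continuity.

Now let $(\chi,\xi)$ solve the target and the diagonal ODE. By Lemma~\ref{lem:T}(i) and the choice of $E$, the function $x$ is a plant trajectory. Furthermore,
\[
\dot\eta=\int_0^1\big(W\bar A-(W\Lambda)'\big)\chi\dd\zeta .
\]
By \eqref{eq:diff}, the right-hand side is a bounded functional of $(x,\eta)\in L^1\times\R^d$, so it has the form \eqref{eq:ctrla}. Likewise, the boundary values of $\chi$ and of $M_1^{-1}x$ differ by such functionals. Hence \eqref{eq:targetbc} turns into \eqref{eq:ctrlb}, with
\[
F_0=M_1^-(1)B_0,\qquad F_1=M_1^-(1)B_1M_1^+(1)^{-1}-Q_1 .
\]
Thus $(x,\eta)$ solves the closed loop. Every initial state is attained and closed-loop solutions are unique, so every solution arises in this way.
\end{proof}

\begin{cor}[Closed-loop stability]\label{cor:stab}
Assume \eqref{eq:R} and use the controller of Theorem~\ref{thm:ode}. If the target is exponentially stable in $L^2$ or $L^\infty$ with a rate at most $\alpha$, so is the closed loop, with the same rate. If, for piecewise continuous initial states, the target is stable in the supremum norm and tends to zero pointwise in space, then the same is true of the closed loop.
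\end{cor}

\begin{proof}
The norm estimates follow from the bounds on \eqref{eq:full} and its inverse. In the pointwise case, dominated convergence gives $\|\chi(t)\|_{L^1}\to0$. Therefore $x-M_1\chi\to0$ uniformly in $z$, and $\eta\to0$.
\end{proof}

\subsection{Static feedback}\label{sec:static}

It remains to show that $d=0$ for most $B$. This requires some facts on characteristic functions. Let $f(s)=\int e^{s\sigma}\dd\nu(\sigma)$ be the transform of a nonzero measure or distribution $\nu$ with compact support. Write $\deg^-f$ and $\deg^+f$ for the minimum and the maximum of this support. Bounds on degrees are regarded as true for $f=0$. The following classical results are used (see \cite{Levin}).
\begin{enumerate}
\item[(F1)] $\deg^\pm(f_1f_2)=\deg^\pm f_1+\deg^\pm f_2$ (Titchmarsh).
\item[(F2)] $f$ has $(\deg^+f-\deg^-f)R/\pi+o(R)$ zeros in $|s|\le R$, counted with multiplicity (Titchmarsh, Cartwright, Levinson).
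\item[(F3)] An entire quotient of functions of exponential type has exponential type (Lindel\"of). If it is square integrable on a vertical line, it is the transform of a compactly supported $L^2$ function (Paley--Wiener).
\end{enumerate}
Let $\vartheta$ be the maximum of $\sum_{k\in Z}\theta_k$ over all $Z\subset\{1,\dots,p\}$ with $|Z|\le m$. Let $\vartheta_0$ be the maximum over those $Z$ whose rows $q_k$ are independent. Under \eqref{eq:R}, $\vartheta=\sum_{k\in J}\theta_k$. The next lemma does not require \eqref{eq:R}.

\begin{lem}[Degree bounds]\label{lem:deg}
Let $\ell$ be an $\R^m$-valued functional on continuous states that is given by finite measures, and let $f(s)=\det(\ell\Phi(s))$. Then $\deg^-f\ge-\vartheta$. If all $g_i^-$ and $g_k^+$ vanish, then $\deg^-f\ge-\vartheta_0$ and $\deg^+f\le\sum_i\tau_i$.
\end{lem}

\begin{proof}
The rows of $\Phi(s)$ that belong to $w$ have $\deg^-\ge0$. The row that belongs to $v_k(r)$ is
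\[
e^{-sr}\hat G_k(s)-\int_r^{\theta_k}e^{s(\sigma-r)}g_k^+(\sigma)\dd\sigma,\qquad
\hat G_k(s)=q_k+\int_0^{\theta_k}e^{s\sigma}g_k^+(\sigma)\dd\sigma .
\]
Hence $\ell\Phi=[C_0,c_1,\dots,c_p]\col(I_m,\hat G_1,\dots,\hat G_p)$. The entries of $C_0$ and $\hat G_k$ have $\deg^-\ge0$, and those of the column $c_k$ have $\deg^-\ge-\theta_k$. Each term of the Cauchy--Binet formula involves a set $Z$ of at most $m$ columns $c_k$, which proves the first bound. If all $g_i^-,g_k^+$ vanish, then $\hat G_k=q_k$, and only sets $Z$ with independent rows contribute. In that case, column $i$ of $\ell\Phi$ also has $\deg^+\le\tau_i$.
\end{proof}

Put $D_b(s)=\Gamma_b\bar\Phi(s)$ and $\Delta_b=\det D_b$, and let $\mathcal A_b$ be the generator of $S_b$. The resolvent equation is a boundary value problem for an ODE in $r$. By variation of constants, $(s-\mathcal A_b)^{-1}$ exists if $\Delta_b(s)\ne0$, and it belongs to $\cK$. The zeros of $\Delta_b$ are the eigenvalues, and their orders are the algebraic multiplicities (see \cite{KVL,MM}). The same holds for the characteristic determinant of \eqref{eq:plant} with \eqref{eq:ctrl}.

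\begin{thm}[Assignment by static feedback]\label{thm:static}
Assume \eqref{eq:R}, and fix any plant and any $\bar A$, $B_0$ and $B_1$. Then Theorem~\ref{thm:ode} holds with $d=0$ for all $B$ outside the zero set of a nonzero analytic function on $L^\infty(0,1)^{m\times n}$. In particular, a static feedback assigns the target for an open and dense set of $B$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:T}(ii), the Hilbert--Carleman determinant $\det_2T_b$ is an entire function of $b$. It vanishes exactly if $T_b$ is not invertible (see \cite{Simon}). So it suffices to find one real $b$ for which $T_b$ is invertible.

\emph{Step 1: There is a $b$ with $\deg^-\Delta_b=-\vartheta$.}
Complete the rows $q_k$, $k\in J$, to a basis by rows $e_i^\top$. Let $b^*$ consist of the functionals $\int_0^{\theta_k}\bar v_k\dd r$ and $\int_0^\varepsilon\bar w_i\dd r$ for these $k$ and $i$. The rows of $b^*\bar\Phi(s)$ are
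\[
e^{-s\theta_k}\int_0^{\theta_k}e^{s\sigma}\Big(q_k+\int_0^\sigma\bar g_k^+\Big)\dd\sigma,\qquad
\int_0^\varepsilon e^{s\sigma}\Big(e_i^\top-\int_0^{\varepsilon-\sigma}\bar g_i^-\Big)\dd\sigma .
\]
The expressions in parentheses are continuous in $\sigma$. For small $\varepsilon>0$, their values at $\sigma=0$ form a matrix with determinant $\kappa\ne0$. Hence $e^{s\vartheta}\det(b^*\bar\Phi(s))$ is the transform of a function that equals $\kappa\sigma^{m-1}/(m-1)!+o(\sigma^{m-1})$ as $\sigma\downarrow0$.

The measure of $\Delta_{\gamma b^*}$ is a polynomial in $\gamma$, and its coefficient of $\gamma^m$ is the measure of $(-1)^m\det(b^*\bar\Phi)$. For each integer $j\ge1$, its restriction to $[-\vartheta,-\vartheta+1/j)$ therefore vanishes for at most $m$ values of $\gamma$. Take a real $\gamma$ outside these countably many values and put $b=\gamma b^*$. By Lemma~\ref{lem:deg}, $\deg^-\Delta_b=-\vartheta$.

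\emph{Step 2: If all spectral projections of $\mathcal A_b$ annihilate $\psi_0\in\bar X_c$, then $\psi_0=0$.}
This adapts the theory of small solutions of delay equations \cite{Henry,VL}. The assumption implies that $(s-\mathcal A_b)^{-1}\psi_0$ is entire. By Lemma~\ref{lem:T}(iii), $\psi_0=\bar\Phi y^0$ with $y^0$ compactly supported. Set $\bar\psi(t)=\bar\Phi y^0(t+\cdot)$ for $t\le0$ and $\bar\psi(t)=S_b(t)\psi_0$ for $t\ge0$. This is a target trajectory on $\R$. It vanishes for large negative $t$ and grows at most exponentially.

The residual $\Gamma_b\bar\psi(t)$ lies in $L^2$ and has compact support in $(-\infty,0]$. Its two-sided Laplace transform $\hat\nu(s)=\int e^{-st}\Gamma_b\bar\psi(t)\dd t$ thus has $\deg^-\ge0$. For large $\operatorname{Re}s$, the Laplace transform of $\bar\psi$ equals $\bar\Phi(s)D_b(s)^{-1}\hat\nu(s)$. For a scalar functional $\ell$ with bounded kernel, the function
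\[
f(s)=\int_\R e^{-st}\ell\bar\psi(t)\dd t=\int_{-\infty}^0e^{-st}\ell\bar\psi(t)\dd t+\ell(s-\mathcal A_b)^{-1}\psi_0
\]
therefore extends to an entire function with $\Delta_bf=\ell\bar\Phi\,\adj(D_b)\,\hat\nu$. Each entry of $\ell\bar\Phi\adj(D_b)$ is the determinant of $D_b$ with one row replaced by $\ell\bar\Phi$. So Lemma~\ref{lem:deg} gives $\deg^-(\Delta_bf)\ge-\vartheta$. By (F3), $\ell\bar\psi(\cdot)$ has compact support. By (F1) and Step~1, $\deg^-f\ge0$, which means $\ell\bar\psi(t)=0$ for $t>0$. By continuity, $\ell\psi_0=0$. Since $\ell$ is arbitrary, $\psi_0=0$.

\emph{Step 3: Exchange of finitely many modes.}
The space $\ker T_b$ is finite-dimensional, and it lies in $\bar X_c$ because $\Pi T_b=\bar\Pi$. By Step~2, there is a finite set of eigenvalues, closed under conjugation, whose real spectral projection $P$ is injective on $\ker T_b$. Put $Y=\ker P$ and $N=\rank P$. Then $Y$ is invariant under $S_b$, and $T_b$ is injective on $Y$. As $T_b$ has index zero, $T_bY$ is closed and has codimension $N$.

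The operator $S_b(\theta)$ maps $\ran P$ onto itself, so \eqref{eq:Pi} gives $\ran P\subset\bar X_c$. Hence $Y+\bar X_c=X$ and $\Pi T_bY=\bar\Pi Y=\bar\Pi X$. The latter yields $T_bY+X_c=X$. For $(\mu_j,c_j)\in\R\times\R^m$, $j=1,\dots,N$, put
\[
\bar E_j=\bar\Phi(\mu_j)c_j,\qquad E_j=\Phi(\mu_j)(I+\hat a(\mu_j))c_j .
\]
The determinant of the $\bar E_j$ in $X/Y$ and that of the $E_j$ in $X/T_bY$ are analytic in these parameters. Neither vanishes identically, by Lemma~\ref{lem:T}(iii) and because $\hat a(\mu)\to0$ as $\mu\to-\infty$. So the parameters can be chosen such that
\begin{equation}\label{eq:sums}
X=Y\oplus\operatorname{span}\{\bar E_j\}=T_bY\oplus\operatorname{span}\{E_j\}.
\end{equation}

Define $b_1=0$ on $Y$ and $b_1\bar E_j=\Gamma_b\bar E_j$. Then $b_1=b_1P$. As a contour integral of the resolvent, $P$ belongs to $\cK$, so $b_1$ has a bounded kernel. Let $b'=b+b_1$. Solutions starting in $Y$ are the same for $b$ and $b'$. Also $\Gamma_{b'}\bar E_j=0$, so $S_{b'}(t)\bar E_j=e^{\mu_jt}\bar E_j$. Since $\Theta$ does not depend on $b$, it follows that $T_{b'}=T_b$ on $Y$, and \eqref{eq:exp} gives $T_{b'}\bar E_j=E_j$. By \eqref{eq:sums}, $T_{b'}$ is bijective.
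\end{proof}

\subsection{Necessity of the rank condition}

If \eqref{eq:R} fails, a single coupling can give the target a higher density of eigenvalues than any ODE controller can give the uncoupled plant.

\begin{thm}[Necessity]\label{thm:nec}
Suppose that \eqref{eq:R} fails, and consider the plant with $A=0$ and $A_0=0$. There are $\bar A$, $B_0$ and $B_1$ such that, for all sufficiently small $B\in L^\infty$, the target is exponentially stable in $X$ and is not assigned by a controller \eqref{eq:ctrl} of any order. Hence controllers \eqref{eq:ctrl} can assign every target to every plant with given $\Lambda$ and $Q_0$ if and only if \eqref{eq:R} holds.
\end{thm}

\begin{proof}
For this plant, \eqref{eq:nf} holds with $g_i^-=0$ and $g_k^+=0$. The characteristic matrix of a closed loop has size $m+d$. Its first $m$ columns consist of functionals applied to $\Phi(s)$, and its last $d$ columns are polynomial in $s$. By Laplace expansion and Lemma~\ref{lem:deg}, its determinant $\Delta_{\rm cl}$ satisfies
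\begin{equation}\label{eq:upper}
\deg^+\Delta_{\rm cl}-\deg^-\Delta_{\rm cl}\le\sum_i\tau_i+\vartheta_0 .
\end{equation}
Here $\Delta_{\rm cl}\ne0$, as the closed loop generates a semigroup. If a target is assigned, the numbers of eigenvalues of the closed loop and of the target in any disc differ by at most $d$. By (F2), it is enough to construct targets whose determinants violate \eqref{eq:upper}.

Represent the boundary values $\chi_{-,l}(0)$ by additional rows $q_{p+l}=e_l^\top$ with $\theta_{p+l}=0$. Go through all $p+m$ rows in order of nonincreasing $\theta_l$, and keep each row that is independent of those already kept. This greedy choice gives a basis $Z$ of maximal weight, so $\sum_{l\in Z}\theta_l=\vartheta_0$. Among rows with equal $\theta_l$, list the kept ones first. Since \eqref{eq:R} fails, the first discarded row $k$ is among the first $\min(m,p)$ rows. Thus $k\le p$, and fewer than $m$ kept rows have $\theta_l\ge\theta_k$. Choose $i\in Z$ with $\theta_i<\theta_k$. The rows in $Z\setminus\{i\}$ span a hyperplane that contains $q_k$. Choose $j$ such that $e_j^\top$ lies outside this hyperplane.

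Let $\bar A$ have a single nonzero entry, equal to $1$, through which $\chi_{-,j}$ drives $\chi_{+,k}$. The trajectory $e^{st}\chi(z)$ with $\chi_-(0)=c$ satisfies $\chi_{-,l}(1)=e^{s\tau_l}c_l$, $\chi_{+,l}(1)=e^{-s\theta_l}q_lc$ for $l\ne k$, and
\[
\chi_{+,k}(1)=e^{-s\theta_k}\big(q_k+h(s)e_j^\top\big)c,\qquad
h(s)=\int_0^1\frac{e^{s(\phi_k^+(z)+\phi_j^-(z))}}{\lambda_k^+(z)}\dd z .
\]
The measure of $h$ has no atoms, and $\deg^-h=0$. Let $\Omega(s)c$ be the vector of the $m$ boundary values indexed by $(Z\setminus\{i\})\cup\{k\}$. Then
\[
\det\Omega(s)=\kappa e^{-s\vartheta'}h(s),\qquad\kappa\ne0,\qquad\vartheta'=\vartheta_0+\theta_k-\theta_i>\vartheta_0 .
\]
Choose $B_0$ and $B_1$ so that they feed back $\varepsilon\ne0$ times these boundary values. For $B=0$, the characteristic determinant is $\Delta=\det(\diag(e^{s\tau_l})-\varepsilon\Omega)$. Expand it by multilinearity in the rows. All terms other than $(-\varepsilon)^m\det\Omega$ have $\deg^-\ge-\vartheta'+\min_l\tau_l$, so $\deg^-\Delta=-\vartheta'$. The atoms of $\Omega$ lie in $(-\infty,0]$, so the measure of $\Delta$ has a unit atom at $\sum_l\tau_l$.

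This measure depends continuously on $B$ in total variation. For small $B$, it still has an atom at $\sum_l\tau_l$ and is still nonzero on $(-\infty,-\vartheta_0)$. So \eqref{eq:upper} is violated.

Finally, for $\varepsilon=0$ and $B=0$, the target is a cascade whose semigroup vanishes at time $\tau+\theta$. By the Neumann series in Section~\ref{sec:prelim}, the semigroup at that time depends continuously on the gains in the operator norm. Its norm is therefore less than one for small $\varepsilon$ and $B$, which gives exponential stability.
\end{proof}

\subsection{Minimal extension by transport equations}

The extensions in \cite{GDI} consist of three kinds of \emph{delay lines}. These are pure transport equations that delay an input, prolong a component of $x_+$ beyond $z=1$, or are fed by a linear combination of the entries of $x_-(0,t)$. Attach such lines to \eqref{eq:nf} and merge each prolongation with its component. After rescaling, the result is again a plant \eqref{eq:plant} with $m$ inputs. Transport times can only grow, and $Q_0$ can only gain rows.

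\begin{thm}[Minimal extension]\label{thm:ext}
Suppose that \eqref{eq:R} fails. The least number of delay lines for which the extended plant satisfies \eqref{eq:R} is $m-\rho$. It is attained without delaying any input, by
\begin{equation}\label{eq:ext}
\partial_t\omega=-\lambda_p^+(z)\partial_z\omega,\qquad\omega(0,t)=P_0x_-(0,t),\qquad\omega(z,t)\in\R^{m-\rho},
\end{equation}
with a suitable matrix $P_0$. Theorems~\ref{thm:ode} and~\ref{thm:static} and Corollary~\ref{cor:stab} then apply to targets for the extended state $(x,\omega)$.
\end{thm}

\begin{proof}
Take a slow set of $\rho$ independent rows, and let the rows of $P_0$ complete them to a basis. The new components have the transport time $\theta$. Together with the chosen ones, they form a slow set of $m$ independent rows, so \eqref{eq:R} holds.

Conversely, suppose that fewer than $m-\rho$ delay lines achieve \eqref{eq:R}. The rows of $Q_0$ are dependent, because full row rank implies \eqref{eq:R}. The rows of the extended matrix are then dependent too. So the extended plant must have a slow set $J'$ of $m$ independent rows. More than $\rho$ members of $J'$ are neither new nor prolonged. Let $t_*$ be the smallest of their transport times. Since $J'$ is slow, it contains every original component with $\theta_k>t_*$. These components and the unchanged members of $J'$ form a slow set of the original plant with more than $\rho$ independent rows. This contradicts the definition of $\rho$.
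\end{proof}

One admissible target for $(x,\omega)$ is \eqref{eq:target} itself, followed by $m-\rho$ delay lines that do not act back on it. For distinct velocities, the design in \cite{GDI} uses $n-2+m-\rank Q_0$ delay lines.

\begin{rem}
The larger extension in \cite{GDI} has two properties that are not claimed here. It needs no additional ODE for any $B$. Its transformation also preserves an external boundary input, which is what permits input-output decoupling. The transformation \eqref{eq:full} depends on the boundary gains of the target and relates autonomous systems only.\hfill$\triangle$
\end{rem}

\section{Example}\label{sec:ex}

Let $m=p=2$, $Q_1=0$ and $\gamma\in\R$, and consider
\begin{align*}
\partial_tx_{-,1}&=\partial_zx_{-,1},&\partial_tx_{-,2}&=\tfrac12\partial_zx_{-,2}+\tfrac\gamma2x_{-,1},\\
\partial_tx_{+,1}&=-\partial_zx_{+,1},&\partial_tx_{+,2}&=-\tfrac12\partial_zx_{+,2}-\tfrac\gamma2x_{+,1},
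\end{align*}
with $q_1=e_2^\top$ and $q_2=e_1^\top$. Condition \eqref{eq:R} holds. Choose the target in which $\bar A$, $B_0$, $B_1$ and $B$ vanish. It consists of two chains of length $\tau_1+\theta_2=\tau_2+\theta_1=3$, so it is at rest for $t\ge3$. In comparison, the equalized target of \cite{GDI} needs two more transport equations and settles at $t=4$.

Subtracting $\gamma\int_0^zx_{\pm,1}\dd\zeta$ from $x_{\pm,2}$ gives \eqref{eq:nf} with $g_1^\pm=0$, $g_2^-=\gamma e_1^\top$ and $g_2^+=-\gamma e_2^\top$. Hence $a=\gamma e_1e_2^\top$ on $(0,2)$. In the target, $\bar y_1$ vanishes for $t>1$ and $\bar y_2$ vanishes for $t>2$. Therefore $y_2=\bar y_2$ and
\begin{equation}\label{eq:ex}
y_1(t)=\gamma\int_t^2y_2(\sigma)\dd\sigma,\qquad1<t<2 .
\end{equation}
An element of $\ker T_b$ must satisfy $w(\cdot,0)=0$. This means that $y=0$ on $(0,1)$ and $y_2(t)=\gamma\int_1^ty_1$ on $(1,2)$. The function $y$ then determines $\bar w$, and $v(\cdot,0)=0$ determines $\bar v$. So $\ker T_b$ is isomorphic to the solution space of
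\[
\dot y_1=-\gamma y_2,\qquad\dot y_2=\gamma y_1,\qquad y_2(1)=0,\qquad y_1(2)=0 .
\]
Thus $d=0$ if $\cos\gamma\ne0$, and $d=1$ otherwise. In the first case, solving the corresponding inhomogeneous problem gives the static feedback
\[
u(t)=\frac\gamma{\cos\gamma}\int_1^2\begin{bmatrix}\cos(\gamma(2-r))\\-\sin(\gamma(r-1))\end{bmatrix}
\Big(x_{-,2}(\tfrac r2,t)+\gamma\int_{r/2}^1x_{-,1}(\zeta,t)\dd\zeta\Big)\dd r .
\]

If $\cos\gamma=0$, no static feedback assigns this target, whatever transformation is used. Indeed, such a feedback would steer every state to zero at $t=3$. Start with $w_1=0$ and $w_2=1$. Then $y_2(t)=1+\gamma\int_1^ty_1$ on $(1,2)$ for every input. The condition $v_1(\cdot,3)=0$ forces $y_2=0$ on $(2,3)$, and $v_2(\cdot,3)=0$ then forces \eqref{eq:ex}. So the same ODE holds on $(1,2)$, now with $y_2(1)=1$ and $y_1(2)=0$. But its solutions satisfy $y_1(2)=y_1(1)\cos\gamma-\sin\gamma\ne0$. The exceptional set in Theorem~\ref{thm:static} can therefore be nonempty, and here the order $d=1$ in Theorem~\ref{thm:ode} is minimal.

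\section{Concluding remarks}

For the class of systems considered, the slowest rows of $Q_0$ decide whether the free assignment of in-domain couplings requires an infinite-dimensional controller. Under \eqref{eq:R}, differences between the velocities cause at most a finite-dimensional obstruction. An ODE or an arbitrarily small change of the distributed boundary gain removes it. It remains open whether the least possible controller order can be bounded in terms of $n_-$ and $n_+$ alone. Crossing velocities and PDE-ODE systems are not treated here.

\begin{thebibliography}{99}\small
\bibitem{CHO} J.-M. Coron, L. Hu and G. Olive. Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation. \emph{Automatica}, 84:95--100, 2017.
\bibitem{CHOS} J.-M. Coron, L. Hu, G. Olive and P. Shang. Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space. \emph{J. Differential Equations}, 271, 2021.
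\bibitem{CN} J.-M. Coron and H.-M. Nguyen. Optimal time for the controllability of linear hyperbolic systems in one-dimensional space. \emph{SIAM J. Control Optim.}, 57:1127--1156, 2019.
\bibitem{EW} S. Ecklebe and F. Woittennek. On the controller form for linear hyperbolic MIMO systems with dynamic boundary conditions. arXiv:2511.13546, 2025.
\bibitem{Gehring} N. Gehring. On the strict-feedback form of hyperbolic distributed-parameter systems. arXiv:2603.12779, 2026.
\bibitem{GDI} N. Gehring, J. Deutscher and A. Irscheid. Using dynamic extensions for the backstepping control of hyperbolic systems. arXiv:2411.18965, 2024.
\bibitem{HL} A. Hayat and E. Loko. Rapid stabilization of general linear systems with F-equivalence. arXiv:2603.04031, 2026.
\bibitem{Henry} D. Henry. Small solutions of linear autonomous functional differential equations. \emph{J. Differential Equations}, 8, 1970.
\bibitem{HDVK} L. Hu, F. Di Meglio, R. Vazquez and M. Krstic. Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs. \emph{IEEE Trans. Automat. Control}, 61, 2016.
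\bibitem{HO} L. Hu and G. Olive. Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix. \emph{J. Differential Equations}, 336, 2022. arXiv:2109.08386.
\bibitem{survey} L. Hu and G. Olive. Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139, 2026.
\bibitem{HVDK} L. Hu, R. Vazquez, F. Di Meglio and M. Krstic. Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems. \emph{SIAM J. Control Optim.}, 57:963--998, 2019.
\bibitem{KVL} M. A. Kaashoek and S. M. Verduyn Lunel. Characteristic matrices and spectral properties of evolutionary systems. \emph{Trans. Amer. Math. Soc.}, 334:479--517, 1992.
\bibitem{Levin} B. Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.
\bibitem{MM} R. Mennicken and M. M\"oller. \emph{Non-Self-Adjoint Boundary Eigenvalue Problems}. North-Holland, 2003.
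\bibitem{RAL} J. Redaud, J. Auriol and Y. Le Gorrec. In domain dissipation assignment of boundary controlled port-Hamiltonian systems using backstepping. \emph{Systems Control Lett.}, 185, 2024.
\bibitem{Russell} D. L. Russell. Canonical forms and spectral determination for a class of hyperbolic distributed parameter control systems. \emph{J. Math. Anal. Appl.}, 62, 1978.
\bibitem{SGI} S. Schmidt, N. Gehring and A. Irscheid. Flatness-based control of a Timoshenko beam. arXiv:2603.29490, 2026.
\bibitem{Simon} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd edition. American Mathematical Society, 2005.
\bibitem{VL} S. M. Verduyn Lunel. A sharp version of Henry's theorem on small solutions. \emph{J. Differential Equations}, 62, 1986.
\bibitem{WR} F. Woittennek and J. Rudolph. Controller canonical forms and flatness based state feedback for 1D hyperbolic systems. \emph{IFAC Proceedings Volumes}, 45(2):792--797, 2012.
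\end{thebibliography}

\end{document}
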